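# The Price of Masking in Approximate Unlearning: A Fourth-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A common way to make a model forget is to zero selected weights and then fine-tune on the remaining data. Ding et al. (2025) studied this procedure in overparameterized linear regression. They argued that a suitable mask reproduces the losses of the retrained model even when the forgetting and remaining data share features. We determine what the best masks achieve in their setting with Gaussian data, when $n_f$ samples are deleted and $n_r\gg n_f$ remain. The masks may be chosen with full knowledge of the data and applied for any number of rounds, provided they do not effectively restart training. We show that no such procedure gets asymptotically closer to the retrained model than the mask of Ding et al., and that this mask forgets only partially. Any such procedure that does reach the retrained model's unlearning loss ends *farther* from that model than it started, by a factor of at least order $(n_r/n_f)^{1/4}$ in squared distance. We find the exact leading constant and masks that attain it. Additional rounds lower the constant by less than 11%.

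## 1 Introduction

Machine unlearning asks for the model that training would have produced had some samples never been collected. Retraining gives this *golden model* but is expensive, so approximate methods edit the pretrained model instead. Many of them select a set of weights, reset those weights, and repair the damage by fine-tuning (FT).

Ding et al. (2025) gave a linear model in which this recipe can be examined. Each feature is used by the remaining data alone, by the forgetting data alone, or by both. They showed that FT by itself changes nothing. They proposed zeroing the weights of the forgetting data's distinct features while keeping the overlapping ones. Their analysis compares two masks, each applied once. There are exponentially many other masks, and masking can be repeated. We therefore ask:

*How close to retraining can any sequence of masks bring a model?*

Our contributions are as follows.

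- **The Limit of Masking.** We compute the unlearning loss of the mask of Ding et al. and its distance to the golden model. Overlapping features leave a constant gap in both. Short of a restart, no sequence of masks reduces the distance further (Section 3).
- **A Fourth-Root Law.** Masks can close the gap in unlearning loss, but only by multiplying the squared distance to the golden model by order $(n_r/n_f)^{1/4}$. We determine the exact constant for every number of rounds (Section 4).
- **The Limit of Retention-Based Masks.** A mask computed from the remaining data alone pays the much larger factor $n_r/n_f$ (Section 5).

### 1.1 Related Work

**Machine Unlearning Methods.** Weights have been selected for unlearning by magnitude (Jia et al., 2023), Fisher information (Liu et al., 2023), gradient saliency (Fan et al., 2024) and connection sensitivity (Wu and Harandi, 2024). Ding et al. (2025) propose selecting them from the remaining data. Yong et al. (2026) observe that models which forget at the output level can still differ internally from retrained ones. In the linear model, we prove that masking forces such a discrepancy.

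**Machine Unlearning Theory.** The closest work is Ding et al. (2025), whose model and metrics we use. Block et al. (2025) show that loss-gradient updates fail at an interpolating model, and that a projection unlearns a linear model exactly. Luong and Chen (2026) show that uniform shrinkage followed by FT moves a linearized model straight toward the golden model. Dolgova and Stich (2026) analyze the collateral error of random labeling followed by FT. The lower bounds of Radić et al. (2026) and Cheng et al. (2026) rest on the algorithm's limited knowledge of the remaining data, whereas ours hold with complete knowledge. We know of no published bound that covers all masks in this model, even for one round.

**Products of Projections.** Masking and FT are both projections, and we must control arbitrarily long products of them. We use an inequality of the type introduced by Sakai (1995), which bounds a squared displacement by the sum of the squared steps. We prove it by the chaining argument of Rademacher and Menshov. A similar logarithm appears in the analysis of a single Gauss–Seidel sweep (Oswald and Zhou, 2017). Here each weight may be revisited any number of times, in any order.

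**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, and $\odot$ is the entrywise product. The vector $w_S$ agrees with $w$ on $S$ and is zero elsewhere. $P$ and $P_r$ project onto the column spaces of $X$ and $X_r$, and $Q=I-P_r$. "With high probability" (w.h.p.) means with probability tending to one.

## 2 Masked Unlearning in Linear Models

The data matrix $X=[X_r,X_f]\in\mathbb R^{d\times n}$ holds the $n_r$ samples of the remaining dataset $D_r$ and the $n_f\ge1$ samples of the forgetting dataset $D_f$. The labels are $y=X^\top w_*$. Following Ding et al. (2025, Assumption 3.3),
$$X_r^\top=[R^\top,\ L_1^\top,\ 0],\qquad X_f^\top=[0,\ L_2^\top,\ F^\top].$$
The three blocks of coordinates are $\mathcal R,\mathcal L,\mathcal F$, with sizes $d_r,d_{lap},d_f$. The remaining data use $\mathcal A=\mathcal R\cup\mathcal L$. Put
$$p=|\mathcal A|,\quad q=1-\frac{n_r}{p},\quad \lambda=\frac{d_{lap}}p,\quad \mu=\frac{q\,d_{lap}+d_f}{p},\quad \theta=\frac{d_f}{q\,d_{lap}+d_f}.$$

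**Learning Procedure.** The pretrained model $w_o=Pw_*$ and the golden model $w_g=P_rw_*$ are the minimum-norm interpolators of all the data and of $D_r$. The initial gap is
$$\Delta=\|w_o-w_g\|^2 .$$
The remaining loss and the unlearning loss are
$$\mathrm{RL}(w)=\tfrac1{n_r}\|X_r^\top w-y_r\|^2,\qquad \mathrm{UL}(w)=\tfrac1{n_f}\|X_f^\top w-y_f\|^2 .$$

A *schedule* is a sequence of masks $S_1,\dots,S_T\subseteq[d]$, some of which may be empty. Starting from $w_0=w_o$, round $t$ zeroes the weights in $S_t$ and then fine-tunes to the nearest interpolator of $D_r$:
$$w_t=w_{t-1}-Q\,(w_{t-1})_{S_t}.\tag{1}$$
Every iterate has zero RL. A round that fine-tunes on a subset of $D_r$ and ends with zero RL also obeys (1). Indeed, FT moves within the column space of $X_r$, and only one such move interpolates $D_r$.

**Assumption 2.1.** The entries of $R,L_1,L_2,F,w_*$ are independent standard Gaussians. For a constant $\nu>0$, we have $q\ge\nu$, $\lambda\ge\nu$ and $d_f\le p/\nu$. With $\ell=6+\log_2\min(T,p)$, we let $n_r\to\infty$ and $\ell^{12}n_f/n_r\to0$.

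For a bounded number of rounds, the last condition is just $n_f=o(n_r)$. If $n_f=o(n_r/\log^{12}p)$, then $T$ may be arbitrarily large. Note that $1-\theta$ is bounded away from zero.

Masking every weight returns $w_g$, because it is retraining from the zero vector. That vector lies at squared distance about $n_r$ from $w_g$. A lower bound must exclude such restarts.

**Definition 2.2.** A schedule is *warm* if in every round

1. the mask spares at least 1% of $\mathcal A$, and
2. $\|w_t-w_g\|^2\le\kappa\,n_r/\ell^9$.

The constant $\kappa>0$ depends only on $\nu$ and is fixed in Lemma B.4.

The threshold in condition 2 is of larger order than all our lower bounds. Under condition 1 alone, those bounds therefore hold for $\max_{1\le t\le T}\|w_t-w_g\|^2$. In particular, **for one round they hold for every mask that spares 1% of $\mathcal A$**.

## 3 No Mask Gets Closer Than Erasing the Distinct Features

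Let $\hat w$ be the result of the single mask $\mathcal F$, which is Option A of Ding et al.

**Theorem 3.1.** Under Assumption 2.1, $\Delta\sim\chi^2_{n_f}$ and the following hold.

1. $\mathrm{UL}(\hat w)=(\theta^2+o_P(1))\,\mathrm{UL}(w_g)$ and $\|\hat w-w_g\|^2=(1-\theta+o_P(1))\,\Delta$.
2. For every fixed $\eta>0$, w.h.p. every warm schedule satisfies
$$\|w_T-w_g\|^2\ge(1-\theta-\eta)\,\Delta .$$

Part 2 shows that Option A is asymptotically optimal in distance. If all features overlap, then $\theta=0$ and no warm schedule does better than leaving the model unchanged.

Part 1 shows that Option A does not match the golden unlearning loss. It also corrects the expression in Theorem 4.1 of Ding et al. That expression simplifies to $\|F^\top w_{*,\mathcal F}\|^2/n_f$, which would give the ratio $\theta$ rather than $\theta^2$ as $n_f\to\infty$. Its derivation exchanges the mask with $P$, and the two need not commute when features overlap. Their simulation does not show the gap because it has 30 remaining samples on at most 28 features, so $D_r$ determines every weight in $\mathcal A$. Theorem 3.1 is proved in Appendix B.4.

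## 4 Forgetting Overlapping Features Moves the Model Away From Retraining

We next ask what it costs to forget more than Option A does. Let $c_k=\sum_{j=0}^{k-1}(1-q)^j$, so that $c_0=0$ and $1=c_1\le c_2\le\dots\le1/q$. Define
$$J_T=\int_0^2\max_{1\le k\le T}\,(2c_kx-c_k^2x^2)\,dx,$$
$$\sigma_{\mathcal R}^2=q(1-q)\lambda,\qquad \sigma_{\mathcal L}^2=q^2+q(1-q)\lambda,\qquad M=(1-\lambda)\sigma_{\mathcal R}^3+\lambda\sigma_{\mathcal L}^3 .$$

**Theorem 4.1.** Suppose Assumption 2.1 holds. Fix $u$ with $\liminf(u-\theta)>0$, for example $u=1$, and put
$$\Delta_u=C_T\,(u-\theta)^{3/2}\Big(\frac{n_r}{\Delta}\Big)^{1/4}\Delta,\qquad C_T=\frac{4\sqrt\pi}{3\sqrt3}\cdot\frac{q\,\mu^{3/4}}{\sqrt{J_TM}} .$$

1. **Lower bound.** For every fixed $\eta\in(0,1)$, w.h.p. every warm schedule with $\mathrm{UL}(w_T)\ge u^2\,\mathrm{UL}(w_g)$ satisfies
$$\|w_T-w_g\|^2\ge(1-\eta)\,\Delta_u .$$
2. **Matching schedule.** There is a schedule, warm w.h.p., with $\max_t\|w_t-w_g\|^2=(1+o_P(1))\Delta_u$ and
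$$y_f-X_f^\top w_T=u\,(y_f-X_f^\top w_g)+o_P\big(\|y_f-X_f^\top w_g\|\big).$$

For example, let all features overlap, and take $T=1$, $u=1$ and $n_f\to\infty$. The best mask that reaches the golden unlearning loss then has
$$\frac{\|w_1-w_g\|^2}{\|w_o-w_g\|^2}=(1+o_P(1))\,\frac{2\sqrt\pi}{3}\Big(1-\frac{n_r}{d}\Big)\Big(\frac{n_r}{n_f}\Big)^{1/4}.$$

The exponent has a simple explanation. The forgetting data shift each weight by about $\sqrt{n_f/p}$, while a typical weight has size $\sqrt{n_r/p}$. A mask removes whole weights, so it does least harm by choosing small ones with the right sign. Removing a fraction $s$ of the weights in this way costs about $s^3n_r$ in squared distance. The removed vector has inner product about $s^2\sqrt{n_rn_f}$ with $w_o-w_g$, and forgetting requires this to be of order $n_f$. Hence $s\asymp(n_f/n_r)^{1/4}$.

Theorem 4.1 has three consequences.

**1) Matching both losses can be worse than doing nothing.** For $u=1$, the schedule in part 2 agrees with the golden model exactly on $D_r$ and asymptotically on $D_f$. Yet its distance to $w_g$ exceeds the pretrained model's by an unbounded factor. By part 1, every warm schedule that matches UL has this defect.

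**2) Repetition saves less than 11%.** We have $J_1=4/3$. For any $T$, the integrand of $J_T$ is at most $1$ on $[0,1]$ and equals $2x-x^2$ on $[1,2]$. Thus $J_T\le5/3$ and
$$\sqrt{4/5}\;C_1\le C_T\le C_1 .$$

**3) Test error pays the same factor.** Given the data, $w_*-w_o\sim N(0,I-P)$. The expected error of a model $w$ on a standard Gaussian test input is therefore $\|w-w_o\|^2+d-n$. Retraining raises this error by $\Delta$. A warm schedule that forgets as much raises it by at least $(1-o_P(1))\Delta_1$.

The barrier comes from zeroing. Multiplying $w_o$ by $1-u$ and fine-tuning gives unlearning loss $u^2\,\mathrm{UL}(w_g)$ at squared distance $(1-u)^2\Delta$, as follows from Luong and Chen (2026, Proposition 1).

The main difficulty in the proof is that FT couples the weights. A long schedule might use some masks to push a weight close to zero, and then remove it cheaply. Lemma B.3 rules this out for schedules of every length. Theorem 4.1 is proved in Appendix B.5.

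## 5 What a Saliency Map Must Know

For one round, the optimal mask consists of $\mathcal F$ and the coordinates $i\in\mathcal A$ with
$$0<w_{g,i}/h_i<\text{a threshold},$$
where $h$ is asymptotically parallel to $(w_o-w_g)_{\mathcal A}$. It ranks weights by influence *divided by* weight, and it uses the sign. This mask depends on $w_g$, so it serves only to show that the bound is tight. However, some dependence on the forgetting data is necessary.

**Theorem 5.1.** Suppose Assumption 2.1 holds with $T=1$. Let $S_1\cap\mathcal A$ be a function of $D_r$ that spares at least 1% of $\mathcal A$. If $\|w_1-w_g\|^2=o_P(n_r)$, then
$$\mathrm{UL}(w_1)\le(\theta^2+o_P(1))\,\mathrm{UL}(w_g).$$

A retention-based mask can therefore forget more than Option A only by landing about as far from $w_g$ as an untrained model. The proof is in Appendix B.6.

## 6 Conclusion

We determined the limits of masking followed by fine-tuning in Gaussian linear regression with overlapping features. Erasing the distinct features brings the model as close to retraining as any warm schedule can. Further forgetting multiplies the squared distance by order $(n_r/n_f)^{1/4}$ at best, and repetition barely changes the constant. Agreement with the golden model in remaining and unlearning loss is therefore not evidence that a masked model has moved toward it.

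## A Discussion

Our results are asymptotic and concern Gaussian linear models. The exponent $1/4$ relies on the weights having positive density at zero. We cover the zero-then-fine-tune procedure that Ding et al. analyze. Their deep-network implementation, which also freezes weights and trains on random labels, is not covered. We leave open whether a schedule that spares 1% of $\mathcal A$ in each round can travel nearly as far as a restart and then return close to $w_g$. The powers of $\ell$ are not optimized.

## B Proofs

Throughout, $\epsilon=n_f/n_r$, and $C$ denotes constants that depend only on $\nu$. For random quantities, $o(\cdot)$ and $O(\cdot)$ hold in probability and uniformly over the schedules in question. For vectors and matrices they refer to the norm. The standard facts on nets, Bernstein's inequality, Gaussian matrices and Gaussian comparison can be found in Vershynin (2018).

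### B.1 Useful properties

We have $Q=\mathrm{diag}(Q_0,I)$, where $Q_0$ is a uniformly random projection of rank $qp$ on $\mathbb R^{\mathcal A}$. Define
$$H=Q_0\begin{bmatrix}0\\L_2\end{bmatrix},\qquad G=H^\top H+F^\top F,\qquad \xi=G^{-1/2}X_f^\top Qw_*,\qquad \alpha=G^{-1/2}\xi .$$
For large $n_r$, the matrix $G=X_f^\top QX_f$ is almost surely invertible. Since $P-P_r=QX_fG^{-1}X_f^\top Q$,
$$\delta:=w_o-w_g=(H\alpha,\ F\alpha),\qquad \Delta=\|\xi\|^2 .$$

Given $X$, the vector $\xi$ is standard Gaussian and independent of $w_g$. Hence $\Delta\sim\chi^2_{n_f}$, and $\xi$, $X_f$ and $(X_r,w_g)$ are mutually independent. Both $\Delta/n_f$ and its inverse are tight. It therefore suffices to argue conditionally on $\xi$, along an arbitrary sequence with $\Delta\asymp n_f$. We do so through Appendix B.5.

The vector $w_g$ is supported on $\mathcal A$ and is rotation invariant there, with $\|w_g\|^2\sim\chi^2_{n_r}$. Using an independent auxiliary radius, we can write
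$$w_g=\omega\gamma,\qquad \gamma\sim N(0,I_p),\qquad \omega=(1+o(1))\sqrt{n_r/p}.$$
Let $\beta(s)=5\sqrt{s\log(e/s)}$, which is increasing on $(0,1]$. Let $H_U$ consist of the rows of $H$ indexed by $U$.

**Lemma B.1.** The following hold w.h.p., simultaneously for all nonempty $U\subseteq\mathcal A$.

- **(P1)** $\|(Q_0)_{UU}-qI\|\le\beta(|U|/p)$.
- **(P2)** $\|H_U\|\le\sqrt{n_f}+\sqrt p\,\beta(|U|/p)$.
- **(P3)** For any given deterministic $s\le 1$ with $sp\to\infty$: if $|U|\ge sp$, then $\|w_{g,U}\|^2\ge s^3n_r/9$.
- **(P4)** $\|Q_0w_{g,U}\|^2\ge C^{-1}\min(\|w_{g,U}\|^2,\|w_{g,\mathcal A\setminus U}\|^2)$.
- **(P5)** The numbers $\sigma_i^2=\sum_{j\in\mathcal L}(Q_0)_{ij}^2$ equal $\sigma_{\mathcal R}^2+o(1)$ on $\mathcal R$ and $\sigma_{\mathcal L}^2+o(1)$ on $\mathcal L$, uniformly in $i$.
- **(P6)** $H^\top H=q\,d_{lap}I+o(p)$ and $F^\top F=d_fI+o(p)$.

*Proof.* There are at most $(ep/k)^k$ sets of size $k$, and $\sum_{k=1}^p(ep/k)^{-k}\to0$.

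(P1) A $\mathrm{Beta}(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel, 2017). For a unit vector $x$, the variable $x^\top Q_0x$ is Beta with mean $q$ and $a+b=p/2$. Thus $\Pr(|x^\top Q_0x-q|>t)\le2e^{-pt^2}$. For $|U|=k$, the norm in (P1) is at most twice the largest such deviation over a $1/4$-net of size $9^k$. Take $pt^2=5k\log(ep/k)$ and apply a union bound.

(P2) Given $Q_0$, the matrix $H_U$ is distributed as a contraction times a $k\times n_f$ standard Gaussian matrix. Its norm exceeds $\sqrt k+\sqrt{n_f}+t$ with probability at most $2e^{-t^2/2}$. Take $t^2=4k\log(ep/k)$ and apply a union bound.

(P3) Since $\Pr(|\gamma_i|\le s/2)\le0.4s$, w.h.p. at most $sp/2$ coordinates are this small. Then $\|\gamma_U\|^2\ge s^3p/8$ whenever $|U|\ge sp$.

(P4) Given $w_g$, the projection $Q_0$ is uniform of rank $qp$ within $w_g^\perp$. The component of $w_{g,U}$ in $w_g^\perp$ has squared norm $\|w_{g,U}\|^2\|w_{g,\mathcal A\setminus U}\|^2/\|w_g\|^2$, which is at least half the minimum in (P4). For $x<1$, a uniform rank-$k$ projection in $\mathbb R^N$ keeps at most a fraction $xk/N$ of a fixed vector's squared norm with probability at most $(ex)^{k/2}$ (Dasgupta and Gupta, 2003, Lemma 2.2). Choose $x$ with $(ex)^{\nu/2}=1/4$ and take a union bound over the $2^p$ sets.

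(P5) The $i$-th column of $Q_0$ has diagonal entry $Q_{ii}$. Its other entries form $\sqrt{Q_{ii}-Q_{ii}^2}$ times a uniform unit vector. The squared mass of that unit vector on $\mathcal L$ is Beta distributed, or constant, with mean $\lambda+O(1/p)$. Apply the Beta tail bound and a union bound over $i$.

(P6) Given $Q_0$ and a unit vector $x$, the variable $\|Hx\|^2$ is a weighted sum of at most $p$ independent $\chi_1^2$ variables. The weights lie in $[0,1]$, and by (P1) they sum to $\sum_{i\in\mathcal L}Q_{ii}=q\,d_{lap}+o(p)$. Bernstein's inequality and a net of size $9^{n_f}$ bound the deviation by $O(\sqrt{pn_f})=o(p)$ for all $x$. The same argument applies to $F$. ∎

Put $v=\xi/\|\xi\|$ and $\Lambda=\sqrt{\mu p\Delta}$. By (P6), $\alpha=\sqrt{\Delta/(\mu p)}\,(v+o(1))$. Consequently,
$$y_f-X_f^\top w_g=G\alpha=\Lambda(v+o(1)),\qquad F^\top F\alpha=\Lambda(\theta v+o(1)),\qquad \|H\alpha\|^2=(1-\theta+o(1))\Delta.\tag{2}$$

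For a schedule, define
$$a_t=(w_{t-1})_{S_t\cap\mathcal A},\qquad z_t=\sum_{k\le t}a_k,\qquad U_t=\mathcal A\cap\bigcup_{k\le t}S_k,\qquad U=U_T .$$
By (1), $(w_o-w_t)_{\mathcal A}=Q_0z_t$. A masked coordinate of $\mathcal F$ stays at zero and affects no other coordinate. If $\mathcal F'$ is the set of such coordinates, then
$$y_f-X_f^\top w_T=H^\top z_T+F^\top(F\alpha)_{\mathcal F'},\qquad \|F^\top(F\alpha)_{\mathcal F'}\|\le\|F\|^2\|\alpha\|=(\theta+o(1))\Lambda.\tag{3}$$
Finally, let $\mathbf c\in\mathbb R^{\mathcal A}$ have $i$-th entry $c_k$, where $k$ is the number of times coordinate $i$ is masked.

### B.2 Masks act almost independently

The two lemmas of this section are deterministic.

**Lemma B.2.** Let $x_0=0,x_1,\dots,x_k\in\mathbb R^N$, with $k\le T$ and $N\le p$. Let $0=E_0\le\dots\le E_k$ satisfy $\|x_t-x_{t'}\|^2\le E_t-E_{t'}$ for all $t'<t$. Then the vector $x^*$ with entries $x_i^*=\max_t|x_{t,i}|$ satisfies $\|x^*\|\le\ell\sqrt{E_k}$.

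*Proof.* We may assume $E_k=1$. We prove two bounds.

Each $x_t$ is a sum of increments over dyadic time intervals of distinct lengths. For a given length, the squared norms of all such increments sum to at most $1$. Their entrywise maximum in absolute value therefore has norm at most $1$. Summing over lengths gives $\|x^*\|\le1+\log_2T$.

For the second bound, and for each $j\ge-1$, divide the times into cells on which $\lfloor2^jE_t\rfloor$ is constant. Let $\pi_j(t)$ be the first time in the cell of $t$. Then $\pi_{-1}(t)=0$, and $x_{\pi_j(t)}=x_t$ for large $j$. So
$$x_t=\sum_{j\ge0}\big(x_{\pi_j(t)}-x_{\pi_{j-1}(t)}\big).$$
A cell of level $j-1$ splits into at most two cells, so it contributes at most one nonzero increment at level $j$. These increments have squared norms at most $2^{1-j}$ each, and at most $1$ in total. Their entrywise maximum thus has squared norm at most $\min(1,p\,2^{1-j})$. Summing the square roots over $j$ gives $\|x^*\|\le6+\log_2p$. ∎

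**Lemma B.3.** Let $B=(Q_0)_{UU}-qI$. If $\ell\|B\|\le q/4$, then
$$\|z_T-\mathbf c\odot w_{o,U}\|\le6q^{-5/2}\,\ell\,\|B\|\,\|w_{o,U}\| .$$

*Proof.* Restrict all vectors to $U$, so that $w_t=w_o-qz_t-Bz_t$.

*Step 1: the squared steps have a bounded sum.* Let $V_t=w_t^\top(qI+B)^{-1}w_t\ge0$. Since $\langle a_t,w_{t-1}\rangle=\|a_t\|^2$ and $qI+B\preceq I$,
$$V_t=V_{t-1}-2\|a_t\|^2+a_t^\top(qI+B)a_t\le V_{t-1}-\|a_t\|^2 .$$
Hence $\sum_t\|a_t\|^2\le V_0\le(2/q)\|w_{o,U}\|^2$.

*Step 2: a Sakai-type inequality.* Let $K$ be the least constant such that
$$\|z_t-z_{t'}\|^2\le K^2\sum_{t'<k\le t}\|a_k\|^2\qquad\text{for all }t'<t .$$
It is finite by Cauchy–Schwarz. Fix $t'<t$, write $E$ for the sum on the right, and let $\zeta=z_t-z_{t'}$.

Consider a coordinate $i$ that is masked during $(t',t]$, first at time $j$ and last at time $k$. Then $a_{j,i}=w_{j-1,i}$ and $a_{k,i}=w_{k-1,i}$, while $(z_{k-1}-z_{j-1})_i=\zeta_i-a_{k,i}$. Substituting these into $w_{k-1}-w_{j-1}=-(qI+B)(z_{k-1}-z_{j-1})$ gives
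$$q\zeta_i=a_{j,i}-(1-q)a_{k,i}-\big(B(z_{k-1}-z_{j-1})\big)_i .$$
All other entries of $\zeta$ vanish. As $i$ varies, each of the first two terms forms a vector of norm at most $\sqrt E$. Lemma B.2, applied to the path $B(z_s-z_{t'})$ for $t'\le s\le t$, bounds the norm of the third by $2\ell\|B\|K\sqrt E$. Since $t'$ and $t$ were arbitrary,
$$qK\le2+2\ell\|B\|K\le2+qK/2,$$
so $K\le4/q$.

*Step 3: one coordinate at a time.* Whenever $i\in S_t$,
$$z_{t,i}=(1-q)z_{t-1,i}+w_{o,i}-(Bz_{t-1})_i ,$$
and otherwise $z_{t,i}=z_{t-1,i}$. Unrolling this recursion gives
$$|z_{T,i}-\mathbf c_iw_{o,i}|\le q^{-1}\max_t|(Bz_t)_i|.$$
By Lemma B.2 and Steps 1 and 2, the vector of these maxima has norm at most $\ell\|B\|\,(4/q)\sqrt{2/q}\,\|w_{o,U}\|$. ∎

### B.3 Warm schedules touch few weights

**Lemma B.4.** If $\kappa=\kappa(\nu)$ is small enough, then w.h.p. every warm schedule satisfies
$$\|w_{g,U}\|+\|z_T\|\le C\big(\|w_T-w_g\|+\sqrt\Delta\big).$$

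*Proof.* Let $s_0=b/\ell^3$. Choose the constant $b\le0.01$ so small that $6\nu^{-5/2}\ell\,\beta(2s_0)\le1/2$ for all $\ell\ge6$. Note that $s_0p\to\infty$.

Suppose $|U_t|\le2s_0p$. By (P1), Lemma B.3 applies to the first $t$ rounds. Since $c_k\ge1$ for $k\ge1$, it gives $\|z_t\|\ge\frac12\|w_{o,U_t}\|$. Also by (P1), $\|w_o-w_t\|^2\ge z_t^\top Q_0z_t\ge\frac q2\|z_t\|^2$. Therefore
$$\|w_{g,U_t}\|+\|z_t\|\le C\big(\|w_t-w_g\|+\sqrt\Delta\big).\tag{4}$$

It remains to show that $|U|\le s_0p$. Otherwise, let $t$ be the first time with $|U_t|>s_0p$. There are two cases.

- If $|U_t|\le2s_0p$, then (4) and (P3) give $\sqrt{s_0^3n_r}\le C(\|w_t-w_g\|+\sqrt\Delta)$.
- If $|U_t|>2s_0p$, then $S=S_t\cap\mathcal A$ has more than $s_0p$ elements. So does $\mathcal A\setminus S$, by condition 1 of Definition 2.2. Now (P3), (P4) and (1) give
$$\sqrt{s_0^3n_r}\le C\|Q_0w_{g,S}\|\le C\big(\|w_t-w_{t-1}\|+\|w_{t-1}-w_g\|\big).$$

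We have $s_0^3n_r=b^3n_r/\ell^9$ and $\Delta=o(n_r/\ell^9)$. For small $\kappa$, both cases contradict condition 2. ∎

**Lemma B.5.** Fix any constant $C'$. Uniformly over all schedules with $\|w_{g,U}\|^2\le C'n_r\epsilon^{3/4}$, the vector $\bar z=\mathbf c\odot w_g$ satisfies
$$\|w_T-w_g\|=\sqrt q\,\|\bar z\|+o\big(\sqrt{n_r}\,\epsilon^{3/8}\big),\qquad H^\top z_T=H^\top\bar z+o(\Lambda).$$
Moreover, $\|H_U\|=o(\sqrt p)$.

*Proof.* Let $s_1=\epsilon^{2/9}$. Since $s_1^3\gg\epsilon^{3/4}$, (P3) gives $|U|<s_1p$. Put $\beta_1=\beta(s_1)=O(\epsilon^{1/9}\sqrt{\log(1/\epsilon)})$. By (P2), $\|H_U\|\le2\sqrt p\,\beta_1=o(\sqrt p)$.

Assumption 2.1 says $\ell=o(\epsilon^{-1/12})$, so $\ell\beta_1\to0$ and Lemma B.3 applies. Replacing $w_o$ by $w_g$ in that lemma costs at most $\sqrt\Delta/q$. Since $\Delta\asymp n_r\epsilon$,
$$\|z_T-\bar z\|=O\big(\sqrt\Delta\,(1+\ell\beta_1\epsilon^{-1/8})\big)=o\big(\sqrt{n_r}\,\epsilon^{3/8}\big).$$
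The first claim follows, because $\|w_T-w_g\|=\|Q_0z_T\|+O(\sqrt\Delta)$ and (P1) gives $\|Q_0z_T\|^2=(q+o(1))\|z_T\|^2$.

The vector $z_T-\bar z$ is supported on $U$. Hence
$$\|H^\top(z_T-\bar z)\|\le\|H_U\|\,\|z_T-\bar z\|=O\big(\Lambda(\beta_1+\ell\beta_1^2\epsilon^{-1/8})\big).$$
This is $o(\Lambda)$, since $\frac29-\frac1{12}-\frac18=\frac1{72}>0$. ∎

### B.4 Proof of Theorem 3.1

For Option A, $\hat w-w_g=(H\alpha,0)$ and $y_f-X_f^\top\hat w=F^\top F\alpha$. Part 1 follows from (2).

For part 2, it suffices to consider warm schedules with $\|w_T-w_g\|^2\le\Delta$. Lemma B.4 gives $\|w_{g,U}\|+\|z_T\|\le C\sqrt\Delta$, and Lemma B.5 then gives $\|H_U\|=o(\sqrt p)$. Using $Q_0H=H$,
$$\|w_T-w_g\|^2\ge\|H\alpha-Q_0z_T\|^2\ge\|H\alpha\|^2-2\|\alpha\|\,\|H_U\|\,\|z_T\|=(1-\theta-o(1))\Delta .\qquad∎$$

### B.5 Proof of Theorem 4.1

Lemma B.5 reduces the problem to an optimization over the product set
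$$\mathcal Z=\big\{\mathbf c\odot\gamma:\ \mathbf c\in\{c_0,\dots,c_T\}^p\big\}.$$
Let $h=Hv$ and $m=\frac2\pi J_TM$. The number $m$ lies between two positive constants.

**Lemma B.6.** Let $\tau\asymp\epsilon^{1/4}$ be deterministic.

- **(a)** Every $\zeta\in\mathcal Z$ with $\|\zeta\|^2\le2m\tau^3p$ satisfies $\|H^\top\zeta\|\le(\frac32+o(1))\,m\tau^2p$, uniformly in $\zeta$.
- **(b)** A point $\zeta^*\in\mathcal Z$ nearest to $\tau h$ satisfies
$$\|\zeta^*\|^2=(2+o(1))\,m\tau^3p,\qquad H^\top\zeta^*=\tfrac32m\tau^2p\,(v+o(1)).$$

*Proof.* *Step 1: one coordinate.* Let
$$\phi(x,y)=\max_{0\le k\le T}\,(2c_kxy-c_k^2x^2).$$
This function is convex in $y$ and homogeneous of degree two. It lies in $[0,y^2]$ and vanishes unless $0<x/y<2$. Also $\int\phi(x,y)\,dx=J_T|y|^3$.

For $Z\sim N(0,1)$, put $\psi(x,s)=\mathbb E\,\phi(x,sZ)\le s^2$. By convexity, $\psi$ is nondecreasing in $s\ge0$. Since $\mathbb E|Z|^3=2\sqrt{2/\pi}$,
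$$\mathbb E\,\psi(\gamma_1,s)=s^3\,\mathbb E\int\phi(x,Z)\frac{e^{-s^2x^2/2}}{\sqrt{2\pi}}\,dx=\frac2\pi J_Ts^3+O(s^5),\tag{5}$$
uniformly in $q$ and $T$.

*Step 2: summing over coordinates.* For $x>0$, define the convex function
$$\Phi(x)=\max_{\zeta\in\mathcal Z}\big(2x\tau\langle\zeta,h\rangle-\|\zeta\|^2\big)=\sum_i\phi(\gamma_i,x\tau h_i).$$
Let $\mathbb E'$ denote expectation over $L_2$, which is independent of $(Q_0,\gamma)$. Under $\mathbb E'$, the vector $h$ is a contraction applied to the standard Gaussian vector $L_2v$, and $h_i\sim N(0,\sigma_i^2)$. Thus $\mathbb E'\Phi(x)=\sum_i\psi(\gamma_i,x\tau\sigma_i)$.

Fix $x$ and $\eta'>0$. Let $\bar\sigma_i$ be $\sigma_{\mathcal R}$ or $\sigma_{\mathcal L}$, according to the block of $i$. By (P5) and monotonicity, this sum lies w.h.p. between the two sums obtained by replacing $\sigma_i$ with $(\bar\sigma_i\pm\eta')_+$. Each of those has independent terms bounded by $O(\tau^2)$, and hence variance $O(\tau^4p)$. This is $o((\tau^3p)^2)$, because $\tau^2p\to\infty$. Applying (5) and letting $\eta'\to0$ gives
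$$\mathbb E'\Phi(x)=(x^3+o(1))\,m\tau^3p.\tag{6}$$

Almost everywhere, the gradient of $\Phi(x)$ in $h$ is $2x\tau\zeta$, where the maximizer $\zeta$ obeys $|\zeta_i|\le2x\tau|h_i|$. The Gaussian Poincaré inequality, $\mathrm{Var}f\le\mathbb E\|\nabla f\|^2$, bounds the conditional variance by $16x^4\tau^4p$. So $\Phi(x)=(x^3+o(1))m\tau^3p$ for each fixed $x$.

The point $\zeta^*$ is a maximizer at $x=1$, so $2\tau\langle\zeta^*,h\rangle$ is a subgradient of $\Phi$ there. It lies between the difference quotients of $\Phi$ on $[1-\eta',1]$ and $[1,1+\eta']$. Letting $\eta'\to0$ gives
$$\langle\zeta^*,h\rangle=(\tfrac32+o(1))\,m\tau^2p,\qquad \|\zeta^*\|^2=2\tau\langle\zeta^*,h\rangle-\Phi(1)=(2+o(1))\,m\tau^3p.\tag{7}$$

*Step 3: all directions.* Let $\rho^2=2m\tau^3p$ and $Y=\{(Q_0\zeta)_{\mathcal L}:\zeta\in\mathcal Z,\ \|\zeta\|\le\rho\}$. We must bound $W=\max_{y\in Y}\|L_2^\top y\|$. For $y,y'\in Y$ and unit vectors $b,b'\in\mathbb R^{n_f}$,
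$$\|yb^\top-y'b'^\top\|_F^2=\|y-y'\|^2+\langle y,y'\rangle\|b-b'\|^2\le\|y-y'\|^2+\rho^2\|b-b'\|^2 .$$
The Sudakov–Fernique comparison therefore gives Chevet's inequality in the form
$$\mathbb E'W\le\mathbb E'\max_{\zeta\in\mathcal Z,\ \|\zeta\|\le\rho}\langle\zeta,h\rangle+\rho\sqrt{n_f}\le\frac{\mathbb E'\Phi(1)+\rho^2}{2\tau}+\rho\sqrt{n_f}.$$
As a function of $L_2$, $W$ is $\rho$-Lipschitz, so its conditional variance is at most $\rho^2$. Moreover, $\rho\sqrt{n_f}=o(\tau^2p)$, because $n_f/(\tau p)=O(\epsilon^{3/4})$. Together with (6), this proves (a).

Finally, apply (a) with $(1+\eta')\tau$ in place of $\tau$ and let $\eta'\to0$. This gives $\|H^\top\zeta^*\|\le(\frac32+o(1))m\tau^2p$. By (7), the component of $H^\top\zeta^*$ along $v$ already has this size, which proves (b). ∎

We now prove the theorem. Choose $\tau\asymp\epsilon^{1/4}$ by
$$\tau^2=\frac{2(u-\theta)}{3m}\sqrt{\frac{\mu\Delta}{n_r}} .$$
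Direct substitution gives
$$\sqrt{n_r/p}\cdot\tfrac32m\tau^2p=(u-\theta)\Lambda,\qquad q\cdot\frac{n_r}{p}\cdot2m\tau^3p=\Delta_u\asymp n_r\epsilon^{3/4}.\tag{8}$$

**Lower bound.** Consider a warm schedule with $\|w_T-w_g\|^2<(1-\eta)\Delta_u$. By Lemma B.4, it meets the hypothesis of Lemma B.5. That lemma and (8) show that w.h.p., for all such schedules,
$$\|\mathbf c\odot\gamma\|^2\le2m\tau'^3p,\qquad\text{where }\tau'=(1-\eta/3)^{1/3}\tau .$$
Lemma B.6(a) at $\tau'$, Lemma B.5 and (3) now give
$$\|y_f-X_f^\top w_T\|\le\big((1-\eta/3)^{2/3}(u-\theta)+\theta+o(1)\big)\Lambda .$$
The factor in front of $\Lambda$ is below $u$ by a positive constant. By (2), $\mathrm{UL}(w_T)<u^2\,\mathrm{UL}(w_g)$.

**Matching schedule.** Write the point in Lemma B.6(b) as $\zeta_i^*=c_{k_i}\gamma_i$. Mask each $i\in\mathcal A$ in rounds $1,\dots,k_i$, and mask $\mathcal F$ in round 1. Then $\bar z=\omega\zeta^*$ and $\|w_{g,U}\|^2\le\|\bar z\|^2=(1+o(1))\Delta_u/q$. So Lemma B.5 applies to this schedule and to all its initial segments.

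By (8), $\|w_T-w_g\|^2=(1+o(1))\Delta_u$. Since $c_k$ is nondecreasing, no initial segment has a larger $\|\bar z\|$, and the same upper bound holds for every iterate. The schedule is warm w.h.p., because $|U|=o(p)$ by (P3) and $\Delta_u=o(n_r/\ell^9)$. Finally, Lemmas B.5 and B.6(b), together with (2), (3) and (8), give
$$y_f-X_f^\top w_T=(u-\theta)\Lambda v+\theta\Lambda v+o(\Lambda)=u\,(y_f-X_f^\top w_g)+o(\Lambda).\qquad∎$$

### B.6 Proof of Theorem 5.1

Here $\ell=6$, so the one-round schedule is warm w.h.p. Lemma B.4 gives $\|w_{g,U}\|^2=o(n_r)$. Applying (P3) with each constant $s$ gives $|U|=o(p)$, and then (P2) gives $\|H_U\|=o(\sqrt p)$.

We have $z_1=w_{g,U}+\delta_U$, and $\|H^\top\delta_U\|\le\|H_U\|\sqrt\Delta=o(\Lambda)$. Both $Q_0$ and $w_{g,U}$ are functions of $D_r$, which is independent of $L_2$. Therefore
$$\mathbb E\big[\|H^\top w_{g,U}\|^2\,\big|\,D_r\big]\le n_f\|w_{g,U}\|^2=o(n_fn_r).$$
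Since $n_fn_r=O(\Lambda^2)$, the conditional Markov inequality gives $\|H^\top w_{g,U}\|=o(\Lambda)$. Thus $\|H^\top z_1\|=o(\Lambda)$, and (2) and (3) complete the proof. ∎
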